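# A Short Proof of the No-Regret Guarantee for Adaptive Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive incentive design, a planner learns the private costs of strategic agents while using payments to steer their Nash equilibrium. Vasileiou, Zhang and Zhang proved that, for every $\gamma\in[\frac12,1)$, their switching policy has squared estimation error $O(t^{-\gamma})$ and regret $O(t^\gamma\log t)$ almost surely. This paper gives a short, elementary proof of that theorem for the same algorithm. The estimator is updated only in probing rounds, so it is a quotient of two i.i.d. sums, and the feedback loop only decides how many terms they have. The proof uses no martingale theory, needs only finite noise variance, and identifies the exact leading constant of the regret. The argument also applies to the companion algorithm for endogenous noise. There we show that the stated hypothesis on the action set is insufficient, and we prove the rates under a rank condition without which the algorithm stops exploiting.

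## 1 Introduction

Prices, tolls and subsidies let an operator influence participants whose actions it cannot dictate. When their costs are private, each incentive has two jobs. It should move the equilibrium toward the social optimum, and it should reveal something about the costs.

Vasileiou, Zhang and Zhang [1] balance these jobs with their No-Regret Adaptive Incentive Design (RAID) policy. It issues a Gaussian incentive whenever the accumulated information falls below a threshold, and otherwise acts on the current estimate. Their main theorem [1, Theorem 2] gives almost-sure rates for the estimation error and the regret.

This work reproves that theorem by measuring time in probes rather than rounds. On that clock all the data, including the noise, are i.i.d. A deterministic count then converts probes back into rounds.

### 1.1 Related Works

*1.1.1 Adaptive Incentives.* The measurement-noise model is due to Ratliff and Fiez [3]. The switching policy was analyzed for uncoupled agents in [2] and for coupled games in [1], which is the closest work. Both proofs rely on the Lai–Wei theorem for stochastic regression [4]. The later paper [5] treats dynamic games with a different algorithm.

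The model and both algorithms below come from [1], as do three ingredients of the proof: the strong law applied to the probing subsequence, the fact that a nonzero polynomial cannot vanish on an open set, and the splitting of regret by phase. The equilibrium estimate in Lemma 1 is the standard one for strongly monotone problems [6, 7].

*1.1.2 Forced Exploration.* Sparse forced sampling goes back to Robbins [8]. Rusmevichientong and Tsitsiklis [9] obtain square-root regret in linear bandits by fitting least squares to exploration data alone. Cowan and Katehakis [10] derive exact almost-sure regret constants for threshold-driven forcing from the strong law. Our proof follows this viewpoint, with a threshold on a random information score in place of a sample count.

*1.1.3 Probabilistic Tools.* That predictable selection preserves the i.i.d. property is Doob's optional skipping theorem [11]. The exponential bound behind Lemma 2 is a crude form of the self-normalized inequalities of Delyon [12] and Bercu and Touati [13]. We prove both facts in the form needed.

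### 1.2 Contributions

First, we prove [1, Theorem 2] in full (Theorem 1). Beyond elementary analysis and probability, the proof uses only the strong law of large numbers and, for the existence of equilibria, Brouwer's theorem. The table shows what is replaced.

| Task | In [1] | Here |
|---|---|---|
| Response map | Diffeomorphism with two-sided Jacobian bounds (Lemma 2) | One Lipschitz inequality |
| Excitation | Linearization and uniform bounds on polynomial changes of basis (Lemmas 4, 10, 11) | Continuity at one point |
| Noise | The Lai–Wei theorem (Lemma 3) | Markov's inequality for an i.i.d. sum |
| Switching | Five cases over two sequences of stopping times (Lemmas 5, 7) | The last probe and the last exploitation round |

Second, the same proof gives slightly more. It lowers the moment requirement on the noise from order $a>2$ to order $2$, and it finds the limit of the regret divided by $t^\gamma\log t$.

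Third, we treat the endogenous-noise extension [1, Theorem 4]. That statement is false as printed (Example 1). We prove its conclusions whenever a certain moment matrix is invertible, and show that the algorithm stops exploiting otherwise (Theorem 2). Once the hypothesis on the action set is corrected, the matrix is invertible for almost every type (Lemma 4).

### 1.3 Paper Organization and Notations

Section 2 describes the game, and Section 3 defines the regret and the switching rule. Sections 4 and 5 treat measurement noise and endogenous noise, and Section 6 concludes. The complete proof of the main theorem consists of Appendices A.1 and B.1–B.3.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $K^+$ for the pseudoinverse, and $\operatorname{Sym}(K)=(K+K^\top)/2$. The relation $f\sim g$ means $f/g\to1$. Constants in almost-sure $O(\cdot)$ bounds may depend on the sample path. The diameter of $\mathcal X$ is $|\mathcal X|$, and $d_{\mathcal X}(x)$ is the distance from $x$ to $\partial\mathcal X$.

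## 2 Preliminaries

### 2.1 The Incentivized Game

Each of $n$ agents chooses $x_i$ in a compact interval $\mathcal X_i$. Let $\mathcal X=\prod_i\mathcal X_i$. The nominal costs $\ell_i$ satisfy
$$G(x):=\Big(\frac{\partial\ell_i}{\partial x_i}(x)\Big)_{i=1}^n=\Theta^*\Phi(x),$$
where $\Phi(x)\in\mathbb R^D$ lists the monomials of degree at most $d$, and the type matrix $\Theta^*\in\mathbb R^{n\times D}$ is unknown. The planner has a social cost $\Psi:\mathcal X\times\mathbb R^n\to\mathbb R$, which depends on actions and payments.

**Assumption 1.** $\Psi$ is $L$-Lipschitz and has a minimizer $(x^\dagger,u^\dagger)$ with $x^\dagger\in\operatorname{int}\mathcal X$.

**Assumption 2.** For some $m>0$ and some diagonal $R\succ0$, we have $\operatorname{Sym}(R\nabla G(x))\succeq\frac m2 I$ on $\mathcal X$.

In [1], $\Psi$ is also strictly convex and coercive, which we do not need. An incentive $p\in\mathbb R^n$ specifies the payments
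$$u(x,p)=u^\dagger+\operatorname{diag}(p)(x-x^\dagger),$$
and agent $i$ minimizes $\ell_i(x)+u_i(x,p)$ over $x_i$.

### 2.2 Response Maps

**Lemma 1.** *Under Assumption 2, every $p\in\mathbb R^n$ induces a unique Nash equilibrium $x^*(p)$. With $h=2\lambda_{\max}(R)/m$:*

*(a) $\|x^*(p)-x^*(q)\|\le h\|p-q\|$ for all $p,q\in\mathbb R^n$.*

*(b) For $x\in\operatorname{int}\mathcal X$, we have $x^*(p)=x$ if and only if $p=-G(x)$.*

*Proof.* See Appendix B.1.

In particular, $p^*=-\Theta^*\Phi(x^\dagger)$ induces the action $x^\dagger$ and the payment $u^\dagger$.

## 3 Problem Formulation

### 3.1 Noise and Regret

In round $t$ the planner issues $p(t)$, and the estimator sees
$$\hat x(t)=x^*(p(t)+v(t)),\qquad \hat p(t)=p(t)+e(t).$$
Here $e$ is measurement noise and $v$ is endogenous noise. Writing $x=x^*(p+v)$ and $y=x^*(p^*+v)$, define the stage regret and the cumulative regret by
$$\rho(p,v)=\big(\Psi(x,u(x,p))-\Psi(y,u(y,p^*))\big)^2,\qquad \mathcal R_t=\sum_{\tau=1}^t\rho(p(\tau),v(\tau)).\tag{1}$$
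When $v=0$, the benchmark is $\Psi(x^\dagger,u^\dagger)$ and (1) is the regret $\mathcal R_t$ of [1]. For general $v$, it is the regret called $\mathcal J_t$ there.

### 3.2 Switching Policies

Fix $\gamma\in[\frac12,1)$ and $\sigma_p>0$, and set $A(t)=t^\gamma\log t$. Let $\varepsilon(t)$ be i.i.d. $\mathcal N(0,\sigma_p^2I)$ vectors, drawn independently of the noise. The first incentive and the initial estimate are fixed arbitrarily.

Both algorithms keep an estimate and a real-valued *score*, and change them only in probing rounds, which we call *probes*. Let $N(t)$ be the number of probes up to round $t$, with $N(1)=0$. Let $g_k$ be the score after $k$ probes. The switching rule is
$$\text{round }t\ge2\text{ is a probe}\iff g_{N(t-1)}<A(t-1).\tag{2}$$
A probe issues $p(t)=\varepsilon(t)$. Any other round $t\ge2$ is an *exploitation round* and issues $p(t)=-\hat\Theta(t-1)\Phi(x^\dagger)$.

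The score is frozen between probes while $A(t)\to\infty$. Hence $N(t)\to\infty$ on every sample path.

## 4 No-Regret Guarantees: The Measurement-Noise Case

**Assumption 3.** $v(t)=0$, and the $e(t)$ are i.i.d. with mean zero and $\mathbb E\|e(t)\|^2<\infty$.

### 4.1 Type Estimation

Put $\xi(t)=\Phi(\hat x(t))$ and $\delta(t)=\mathbf 1\{\hat x(t)\in\operatorname{int}\mathcal X\}$. By the Sherman–Morrison formula, the recursive least-squares update of [1] can be written as
$$\begin{aligned}S_t^{-1}&=S_{t-1}^{-1}+\delta(t)\xi(t)\xi(t)^\top,\\ \hat\Theta(t)&=\hat\Theta(t-1)-\delta(t)\big(\hat p(t)+\hat\Theta(t-1)\xi(t)\big)\xi(t)^\top S_t.\end{aligned}\tag{3}$$
The next lemma controls the noise that this recursion accumulates.

**Lemma 2.** *If $Z_1,Z_2,\dots$ are i.i.d. real random variables with mean zero and finite variance, then $\sum_{j\le k}Z_j=O(\sqrt{k\log k})$ a.s.*

*Proof.* See Appendix B.2.

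### 4.2 The Algorithm and Its Regret

> **Algorithm 1** ([1, Algorithm 1]). Fix $S_1\succ0$. For $t=2,3,\dots$:
> 1. If $1/\operatorname{tr}S_{t-1}<A(t-1)$, issue $\varepsilon(t)$ and apply (3).
> 2. Otherwise issue $-\hat\Theta(t-1)\Phi(x^\dagger)$, and leave $S$ and $\hat\Theta$ unchanged.

This is rule (2) with score $1/\operatorname{tr}S$. For a single Gaussian incentive $\varepsilon$, with associated $\delta$ and $\xi$, define
$$M=\mathbb E[\delta\xi\xi^\top],\qquad \kappa=\mathbb E\,\rho(\varepsilon,0).$$

**Theorem 1.** *Under Assumptions 1–3, for every $\gamma\in[\frac12,1)$, Algorithm 1 satisfies*
$$\|\hat\Theta(t)-\Theta^*\|_F^2=O(t^{-\gamma}),\qquad \mathcal R_t=O(t^\gamma\log t)\qquad\text{a.s.}\tag{4}$$
*More precisely, $M\succ0$, $\kappa<\infty$, and almost surely*
$$\frac{N(t)}{t^\gamma\log t}\to\operatorname{tr}M^{-1},\qquad \frac{\mathcal R_t}{t^\gamma\log t}\to\kappa\operatorname{tr}M^{-1}.$$

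*Proof.* See Appendix A.1.

Statement (4) is [1, Theorem 2]. If the minimizer of $\Psi$ is unique, as in [1], then $\kappa>0$, because $x^*(\varepsilon)\ne x^\dagger$ a.s. by Lemma 1(b). The order of the regret in (4) is then exact for this algorithm.

The passage from probes to rounds rests on the following deterministic fact.

**Lemma 3.** *Under rule (2), if $g_k\sim ck$ for some $c>0$, then $N(t)\sim A(t)/c$.*

*Proof.* See Appendix B.3.

## 5 No-Regret Guarantees: The Endogenous-Noise Case

Nothing in this section is needed for Theorem 1.

### 5.1 The Repeated-Sampling Algorithm

When $v\neq0$, the regressor is correlated with the noise. The remedy in [1] is to issue each probe three times, with noises $(e^a,v^a)$ and responses $\hat x^a$ for $a=1,2,3$. Regret is charged on the first trial, so $v=v^1$ in (1).

**Assumption 4.** The three sequences $\{(e^a(t),v^a(t))\}_t$ are independent of one another. Each is i.i.d. with mean zero, $\mathbb E\|e^a\|^2<\infty$ and $\|v^a\|_\infty\le\bar v$. The algorithm's margin parameter satisfies $\eta>2\sqrt n\,h\bar v$.

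In this section, $\xi^a=\Phi(\hat x^a)$ and $\delta=\mathbf 1\{d_{\mathcal X}(\hat x^3)\ge\eta\}$. With $j$ indexing the probes, put
$$X_k=\sum_{j\le k}\delta_j\hat p^1_j(\xi^2_j)^\top,\qquad U_k=\sum_{j\le k}\delta_j\xi^1_j(\xi^2_j)^\top,\qquad B_k=\sum_{j\le k}\delta_j\xi^2_j(\xi^2_j)^\top.$$

> **Algorithm 2** ([1, Algorithm 2]). Follow Section 3.2. After $k$ probes, the estimate is $-X_kU_k^+$. The score is $g_k=\lambda_{\min}(B_k^{-1/2}U_k^\top U_kB_k^{-1/2})$, or $g_k=-1$ if $B_k$ is singular.

Theorem 4 of [1] asserts (4) for Algorithm 2 under the further hypothesis $|\mathcal X|>2\eta$. A large diameter is not enough.

**Example 1.** Let $\mathcal X=[-1,1]\times[-3,3]$, $G(x)=x$ and $\Psi=(1+\|x\|^2+\|u\|^2)^{1/2}$. Take $R=I$ and $m=2$, so that $h=1$. Let $e^a$ be standard Gaussian and $v^a$ uniform on $[-1,1]^2$, all independent. Then $\eta=3$ satisfies $\eta>2\sqrt2$ and $|\mathcal X|=\sqrt{40}>2\eta$, and every hypothesis of [1, Theorem 4] holds.

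However, $d_{\mathcal X}\le1$ on $\mathcal X$. So $\delta$ is always zero, and the estimate equals $0\ne\Theta^*$ for all $t\ge2$. No other admissible $\eta$ helps, because every valid pair $(R,m)$ has $h\ge1$.

### 5.2 A Rank Condition and Regret Guarantees

The behavior of Algorithm 2 is decided by the single-probe moment
$$Q=\mathbb E[\delta\,\xi^1(\xi^2)^\top].$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $\gamma\in[\frac12,1)$.*

*(i) If $Q$ is invertible, Algorithm 2 satisfies (4).*

*(ii) If $Q$ is singular, Algorithm 2 a.s. has only finitely many exploitation rounds.*

*Proof.* See Appendix A.2.

Example 1 suggests requiring a point at distance more than $\eta$ from the boundary. With this correction, case (i) is the typical one.

**Lemma 4.** *Fix $\mathcal X,d,R,m,\sigma_p,\eta$ and noise laws satisfying Assumption 4. Suppose that $d_{\mathcal X}(x)>\eta$ for some $x\in\mathcal X$. Let $\mathcal S$ be the set of type matrices satisfying Assumption 2 with this $R$ and $m$. Then $Q$ is invertible for every $\Theta^*\in\mathcal S$ with $G$ affine, and for Lebesgue-almost every $\Theta^*\in\mathcal S$.*

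*Proof.* See Appendix B.4.

**Remark 1.** Lemma 6 of [1] claims invertibility for every type. Its proof uses $d_{\mathcal X}(x^\dagger)>\eta$, and then infers that a function vanishes because its averages against the noise law vanish on a ball. We could not justify that inference, and we do not prove that the exceptional set in Lemma 4 is empty.

## 6 Concluding Remarks

The RAID guarantee follows from two facts. After $k$ probes the squared estimation error is $O(\log k/k)$, and by round $t$ the number of probes is asymptotic to a constant times $t^\gamma\log t$. The first is a statement about i.i.d. sums, and the second is a count.

The argument depends on the estimate being frozen during exploitation. Variants that learn in every round would have dependent regressors, for which [4] is the natural tool. For endogenous noise, it remains open whether $Q$ can be singular under the hypotheses of Lemma 4.

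## Appendix A. Proof of Main Theorems

### A.1 Proof of Theorem 1

*(i) The probes form an i.i.d. sample.* Let $W(t)=(\varepsilon(t),e(t))$, and let $T_k<\infty$ be the round of the $k$-th probe. Let $E$ be an event determined by $W(T_1),\dots,W(T_{k-1})$. By (2), the event $E\cap\{T_k=t\}$ is determined by $W(1),\dots,W(t-1)$. Hence, for every Borel set $F$,
$$\mathbb P(E,\,W(T_k)\in F)=\sum_t\mathbb P(E,\,T_k=t)\,\mathbb P(W(t)\in F)=\mathbb P(E)\,\mathbb P(W(1)\in F).$$
So the $W(T_k)$ are independent copies of $W(1)$. Write $\delta_k,\xi_k,e_k$ for the values at the $k$-th probe. The vector $\delta_k\xi_k$ is a bounded function of $\varepsilon(T_k)$, and so it is independent of $e_k$.

*(ii) The matrix $M$ is positive definite.* Let $z\ne0$. The polynomial $z^\top\Phi$ is nonzero at some $x_0\in\operatorname{int}\mathcal X$. By Lemma 1, the map $x^*$ is continuous and sends $-G(x_0)$ to $x_0$. Thus $\delta\,(z^\top\xi)^2>0$ whenever $\varepsilon$ lies in a small ball around $-G(x_0)$. This ball has positive Gaussian measure, so $z^\top Mz>0$.

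*(iii) Estimation error.* Let $\Delta(t)=\hat\Theta(t)-\Theta^*$. At a probe with $\delta(t)=1$, Lemma 1(b) gives $\hat p(t)=-\Theta^*\xi(t)+e(t)$. At every probe, (3) therefore becomes
$$\Delta(t)S_t^{-1}=\Delta(t-1)S_{t-1}^{-1}-\delta(t)e(t)\xi(t)^\top.$$
Summing over the first $k=N(t)$ probes gives
$$\Delta(t)=\Big(\Delta(1)S_1^{-1}-\sum_{j\le k}\delta_je_j\xi_j^\top\Big)\Gamma_k^{-1},\qquad \Gamma_k=S_1^{-1}+\sum_{j\le k}\delta_j\xi_j\xi_j^\top.\tag{5}$$

By (i), the matrices $\delta_je_j\xi_j^\top$ are i.i.d., centered and square integrable. Lemma 2, applied to each entry, shows that the bracket in (5) is $O(\sqrt{k\log k})$ a.s. By the strong law and (ii), $k\Gamma_k^{-1}\to M^{-1}$ a.s.

In particular $g_k=1/\operatorname{tr}\Gamma_k^{-1}\sim k/\operatorname{tr}M^{-1}$, so Lemma 3 gives $N(t)\sim A(t)\operatorname{tr}M^{-1}$. Therefore
$$\|\Delta(t)\|_F^2=O\Big(\frac{\log N(t)}{N(t)}\Big)=O(t^{-\gamma})\quad\text{a.s.}$$

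*(iv) Regret.* With $x$ and $y$ as in (1), Lemma 1(a) gives $\|x-y\|\le h\|p-p^*\|$. Also,
$$u(x,p)-u(y,p^*)=\operatorname{diag}(p-p^*)(x-x^\dagger)+\operatorname{diag}(p^*)(x-y).$$
Since $\Psi$ is Lipschitz, for all $p$ and $v$ we get
$$\rho(p,v)\le L^2\big(h+|\mathcal X|+h\|p^*\|\big)^2\,\|p-p^*\|^2.\tag{6}$$

Thus $\kappa<\infty$. By (i) and the strong law, the probes contribute $(\kappa+o(1))N(t)$ to $\mathcal R_t$.

In an exploitation round $\tau$ we have $p(\tau)-p^*=-\Delta(\tau-1)\Phi(x^\dagger)$. By (6) and (iii), these rounds contribute $O(\sum_{\tau\le t}\tau^{-\gamma})=O(t^{1-\gamma})$. This is $o(A(t))$ because $\gamma\ge\frac12$. Round 1 adds a constant. Hence $\mathcal R_t/A(t)\to\kappa\operatorname{tr}M^{-1}$ a.s. ∎

### A.2 Proof of Theorem 2

Step (i) of Appendix A.1 applies with $W(t)$ consisting of $\varepsilon(t)$ and all three noise pairs. By the strong law,
$$U_k/k\to Q,\qquad B_k/k\to P:=\mathbb E[\delta\xi^2(\xi^2)^\top]\qquad\text{a.s.}$$

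*Part (i).* If $z^\top Pz=0$, then $\delta z^\top\xi^2=0$ a.s., so $Qz=0$ and $z=0$. Thus $P\succ0$, and
$$g_k/k\to c:=\lambda_{\min}(P^{-1/2}Q^\top QP^{-1/2})>0.$$
Lemma 3 gives $N(t)\sim A(t)/c$.

By Lemma 1(a), $\|\hat x^a-\hat x^3\|\le2\sqrt n\,h\bar v<\eta$. Consequently
$$\delta=1\ \Longrightarrow\ \hat x^1,\hat x^2,\hat x^3\in\operatorname{int}\mathcal X.\tag{7}$$
When $\delta=1$, Lemma 1(b) therefore gives $\hat p^1=-\Theta^*\xi^1+e^1-v^1$. For large $k$ the matrix $U_k$ is invertible, and
$$-X_kU_k^{-1}-\Theta^*=\Big(\sum_{j\le k}\delta_j(v_j^1-e_j^1)(\xi_j^2)^\top\Big)U_k^{-1}.$$
The summands are centered, because the bounded vector $\delta\xi^2$ depends only on $(\varepsilon,v^2,v^3)$. By Lemma 2, the right side is $O(\sqrt{\log k/k})$ a.s. Setting $k=N(t)$ proves the estimation rate. Since (6) is uniform in $v$, step (iv) of Appendix A.1 proves the regret bound, with $\mathbb E\rho(\varepsilon,v^1)$ in place of $\kappa$.

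*Part (ii).* Choose $z\ne0$ with $Qz=0$. If $z^\top Pz=0$, then a.s. every $B_k$ is singular and every $g_k$ equals $-1$. Otherwise, since $U_kz$ is a sum of bounded centered i.i.d. vectors, Lemma 2 gives, for large $k$,
$$g_k\le\frac{\|U_kz\|^2}{z^\top B_kz}=O(\log k)\quad\text{a.s.}$$
As $N(t)\le t$, in both cases $g_{N(t)}<A(t)$ for all large $t$. ∎

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Lemma 1

The diagonal entries in Assumption 2 show that each agent's cost is convex in its own action. So $x\in\mathcal X$ is an equilibrium for $p$ exactly when
$$(G_i(x)+p_i)(y_i-x_i)\ge0\quad\text{for all }y\in\mathcal X\text{ and all }i.\tag{8}$$
Equivalently, $x$ is a fixed point of $x\mapsto\operatorname{proj}_{\mathcal X}(x-G(x)-p)$. Such a point exists by Brouwer's theorem.

Let $x$ and $y$ be equilibria for $p$ and $q$. Then
$$\tfrac m2\|x-y\|^2\le(x-y)^\top R\,(G(x)-G(y))\le(x-y)^\top R\,(q-p).$$
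The first inequality integrates Assumption 2 along the segment from $y$ to $x$. The second adds the conditions (8) for $x$ and for $y$ with weights $R_{ii}$. Cauchy–Schwarz now gives (a), and taking $p=q$ gives uniqueness. For interior $x$, condition (8) says that $G(x)+p=0$, which is (b). ∎

### B.2 Proof of Lemma 2

For real $y$ we have $e^{-y+y^2}\ge1-y+y^2>0$ and $(1-y+y^2)(1+y+y^2)=1+y^2+y^4\ge1$. Hence
$$e^{y-y^2}\le1+y+y^2.$$
Let $\sigma^2=\mathbb EZ_1^2$ and $\lambda_k=\sqrt{\log k/k}$, and put $Y_k=\sum_{j\le k}(\lambda_kZ_j-\lambda_k^2Z_j^2)$. By independence,
$$\mathbb Ee^{Y_k}\le(1+\lambda_k^2\sigma^2)^k\le k^{\sigma^2}.$$
Markov's inequality gives $\mathbb P\big(Y_k>(\sigma^2+2)\log k\big)\le k^{-2}$. By Borel–Cantelli, almost surely for all large $k$,
$$\sum_{j\le k}Z_j\le\Big(\sigma^2+2+\frac1k\sum_{j\le k}Z_j^2\Big)\sqrt{k\log k}.$$
The bracket converges by the strong law. The same bound for $-Z_j$ completes the proof. ∎

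### B.3 Proof of Lemma 3

Recall that $N(t)\to\infty$ and that $A$ is increasing. Rule (2) at the last probe up to round $t$ gives $g_{N(t)-1}<A(t)$. Hence $cN(t)\le(1+o(1))A(t)$, and in particular $N(t)=o(t)$.

Let $s\le t$ be the last round that is not a probe. Then $s\ge t-N(t)$, so $s\sim t$. Rule (2) at round $s$ gives $g_{N(s-1)}\ge A(s-1)\sim A(t)$. Hence $cN(t)\ge cN(s-1)\ge(1-o(1))A(t)$. ∎

### B.4 Proof of Lemma 4

We use two standard facts. A real-analytic system with invertible Jacobian in the unknowns has a locally unique solution, which is analytic in the parameters [14]. The zero set of a nonzero real-analytic function on a connected open set is Lebesgue-null [15].

*Affine types.* Let $G(x)=Kx+b$, where $K$ is invertible by Assumption 2. By (7) and Lemma 1(b), $\hat x^a=-K^{-1}(\varepsilon+v^a+b)$ when $\delta=1$. The linear map sending a polynomial $f$ to $p\mapsto\mathbb Ef(-K^{-1}(p+v^a+b))$ preserves degree, so it is a bijection on polynomials of degree at most $d$. Thus
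$$\mathbb E\,\Phi(-K^{-1}(p+v^a+b))=C_a\Phi(p)$$
for an invertible matrix $C_a$. Conditioning on $(\varepsilon,v^3)$ gives
$$Q=C_1\,\mathbb E[\delta\,\Phi(\varepsilon)\Phi(\varepsilon)^\top]\,C_2^\top.$$

By Lemma 1 and the hypothesis on $d_{\mathcal X}$, we have $\delta=1$ whenever $\varepsilon+v^3$ lies in a certain open ball. So $\mathbb P(\delta=1)>0$. A nonzero polynomial in $\varepsilon$ is a.s. nonzero, so the middle factor is positive definite and $Q$ is invertible.

*Almost every type.* If $d=0$, then $\mathcal S$ is empty. Otherwise $\mathcal S$ is convex, and its interior contains the type with $G(x)=\beta x$ for large $\beta$.

Let $\mathcal X_\eta=\{x\in\mathcal X:d_{\mathcal X}(x)\ge\eta\}$, and let $\varphi$ be the density of $\varepsilon$. By Lemma 1(b), $\delta=1$ exactly when $\varepsilon=-G(x)-v^3$ for some $x\in\mathcal X_\eta$. Assumption 2 makes $G$ injective on $\mathcal X$ with invertible Jacobian. Changing variables gives
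$$Q=\mathbb E\int_{\mathcal X_\eta}\Phi(y^1)\Phi(y^2)^\top\,\varphi(G(x)+v^3)\,|\det\nabla G(x)|\,dx,$$
where $y^a=x^*(-G(x)-v^3+v^a)$.

By (7) and Lemma 1(b), $y^a$ is the unique interior solution of $G(y^a)=G(x)+v^3-v^a$. The integrand is therefore analytic in $(\Theta^*,x,v^1,v^2,v^3)$ near every point of $\operatorname{int}\mathcal S\times\mathcal X_\eta\times[-\bar v,\bar v]^{3n}$. The integration variables range over a compact set, so $\det Q$ is analytic on the connected set $\operatorname{int}\mathcal S$.

By the affine case, $\det Q$ is not identically zero there, so its zero set is null. The boundary of the convex set $\mathcal S$ is also null. ∎
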